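# Ergodic Isotropic Random Fields on Spheres with a Moving Pole

Claude

*Autonomous unpublished manuscript*

**Abstract** A series representation due to Ma realizes isotropic and stationary covariance matrix functions on $\mathbb S^d\times\mathbb T$, $d\ge2$, by random fields that are symmetric about one random pole. The pole never moves, so these fields are not ergodic unless they are constant in space. We ask whether a moving pole can give an ergodic field with exactly the same covariance. In continuous time, suppose that each degree $n$ present has a temporal spectral density that is continuous and positive definite on a band $(-\Omega_n,\Omega_n)$, possibly the whole line, and is zero outside it. Put $v^*=\inf_{n\ge1}\Omega_n/n$. If $v^*>0$, one pole suffices, and the field can be made mixing. If $v^*=0$, no finite number of poles shared by all degrees suffices. If $0<v^*<\infty$, the possible mean speeds of a single pole are exactly the numbers in $(0,v^*)$. In discrete time, a pole drawn afresh at each step suffices when the nonzero spectral densities are continuous and positive definite on the whole circle. Spectral gaps of a fixed length in infinitely many degrees rule out finitely many poles.

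**Mathematics Subject Classification (2020)** 60G60 · 60G10 · 62M30 · 30D15

## 1 Introduction

Let $\{\mathbf Z(\mathbf x;t),\ \mathbf x\in\mathbb S^d,\ t\in\mathbb T\}$ be an $m$-variate random field, where $\mathbb S^d$ is the unit sphere of $\mathbb R^{d+1}$, $d\ge2$, and $\mathbb T$ is $\mathbb R$ or $\mathbb Z$. Our fields are measurable, centered and strictly stationary in time, with covariance matrix function

$$
\mathrm E\,\mathbf Z(\mathbf x_1;t_1)\mathbf Z(\mathbf x_2;t_2)'=\mathbf C(\vartheta;t_1-t_2)=\sum_{n=0}^\infty\mathbf B_n(t_1-t_2)P_n(\cos\vartheta),\qquad\cos\vartheta=\mathbf x_1'\mathbf x_2. \tag{1}
$$

Here $P_n=P_n^{((d-1)/2)}$ is the ultraspherical polynomial, each $\mathbf B_n$ is a continuous stationary covariance matrix function, and $\sum\mathbf B_n(0)P_n(1)$ converges; see [4], [16]. A field is *ergodic*, or *mixing*, if the process $t\mapsto\mathbf Z(\cdot;t)\in L^2(\mathbb S^d;\mathbb R^m)$ is so under time shifts, in the sense of ergodic theory. It is *strictly isotropic* if its law is invariant under orthogonal transformations of $\mathbb S^d$.

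Ma [16, Theorem 4] showed that every function (1) is the covariance of a field

$$
\sum_{n=0}^\infty\mathbf V_n(t)P_n(\mathbf x'\mathbf U), \tag{2}
$$

in which a single uniformly distributed pole $\mathbf U$ serves all degrees and all times. The axis of (2) is invariant under time shifts. So the field is not ergodic unless it is constant in space, and time averages along one sample path do not recover (1). This suggests letting the pole move:

$$
\mathbf Z(\mathbf x;t)=\sum_{n=0}^\infty\mathbf V_n(t)P_n(\mathbf x'\mathbf U(t)). \tag{3}
$$

*Which functions (1) are the covariances of ergodic fields of the form (3), and how fast can the pole move?*

We say that (3) has *one pole*; no independence is assumed. A field has *finitely many poles* if, for each $t$, there is almost surely a finite set $S(t)$ of axes $\pm\mathbf u$ such that, for every $n$, the component of degree $n$ of $\mathbf Z(\cdot;t)$ has the form $\sum_{\mathbf u\in S(t)}\mathbf V_{n\mathbf u}(t)P_n(\mathbf x'\mathbf u)$. The size of $S(t)$ may be random, unbounded and time dependent. The *mean speed* of a smooth pole is $\lim_{T\to\infty}T^{-1}\int_0^T\|\dot{\mathbf U}(t)\|\,dt$.

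For $\mathbb T=\mathbb R$, let $\Omega_n\in[0,\infty]$ be the least number such that the spectral measure of $\mathbf B_n$ is carried by $[-\Omega_n,\Omega_n]$, and put

$$
v^*=\inf\{\Omega_n/n:\ n\ge1,\ \mathbf B_n\not\equiv\mathbf 0\},\qquad\inf\emptyset=\infty. \tag{4}
$$

Our main result, Corollary 1, answers both questions when each nonzero $\mathbf B_n$ has a spectral density that is continuous and positive definite inside its band. One pole suffices if $v^*>0$, and no finite number suffices if $v^*=0$. A finite positive $v^*$ is the sharp bound on the mean speed.

Representation (2) was extended to compact two-point homogeneous spaces in [17]. Sums of waves with random poles are used to approximate Gaussian fields in [1], [7]. Greco and Marinucci [12] use them to construct sparse isotropic fields, and discuss why Gaussian fields are not sparse. In these works the poles do not move. Fields transported by random motions of the sphere appear in [2], [10], where the covariance is computed from the motion. Our negative results are related in spirit to the theorem of Borichev, Sodin and Weiss [6], rooted in work of Szegő and Helson, that a finitely valued stationary sequence with a spectral gap is periodic; see also [14]. Those results concern discrete sets of values, whereas our poles and amplitudes vary in a continuum. The high-frequency ergodicity of [18] is a different notion. We are not aware of earlier work on the question above.

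Section 2 constructs the representations, and Section 3 gives the matching restrictions. Section 4 contains some remarks, and Section 5 the proofs.

## 2 Series Representations with a Moving Pole

We first recall some facts about spherical harmonics [9]. Let $\sigma$ be the uniform probability measure on $\mathbb S^d$. The harmonics of degree $n$ form a space of dimension $h(n)=\alpha_n^2P_n(1)$, where $\alpha_n^2=(2n+d-1)/(d-1)$. Take a basis of real homogeneous harmonic polynomials of degree $n$ that is orthonormal for $\sigma$. Divide it by $h(n)^{1/2}$ and arrange it in a column $\mathbf Y_n(\mathbf y)$. Then

$$
\mathbf Y_n(\mathbf x)'\mathbf Y_n(\mathbf u)=\frac{P_n(\mathbf x'\mathbf u)}{P_n(1)},\qquad\mathbf x,\mathbf u\in\mathbb S^d. \tag{5}
$$

For $\mathbf x\ne\pm\mathbf u$ and $n\ge1$, the right side has modulus less than 1, and it tends to 0 as $n\to\infty$.

We write $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$, and call the support of $\hat f$ the spectrum of $f$. Integrals over $\mathbb Z$ are sums. A spectral density $\mathbf F$ of $\mathbf B$ satisfies $\mathbf B(t)=\int e^{it\omega}\mathbf F(\omega)\,d\omega$ and $\mathbf F(-\omega)=\overline{\mathbf F(\omega)}$. Positive definite matrices are understood to be nonsingular.

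Our pole is

$$
\mathbf U(t)=\mathbf W(t)/\|\mathbf W(t)\|, \tag{6}
$$

where the $d+1$ components of $\mathbf W$ are independent copies of a centered stationary Gaussian process of variance 1.

* For $\mathbb T=\mathbb Z$, this process is white noise, so the $\mathbf U(t)$ are independent and uniform on $\mathbb S^d$.
* For $\mathbb T=\mathbb R$, fix $0<v<w<\infty$. The spectral density is proportional to $e^{\beta\omega^2}$ on $[-w,w]$ and is zero elsewhere, with $\beta\in\mathbb R$ chosen so that its second moment is $v^2$.

In continuous time, multiplication by $\mathbf Y_n(\mathbf W(t))$ widens a spectrum by $nw$ on each side. The following lemma lets us match a prescribed density up to the edge of its band in spite of this. Its proof regroups the zeros of a sine, a classical device in the theory of entire functions [15].

**Lemma 1** *Let $n\ge0$ be an integer, $w>0$ and $nw<a<b$. Let $\boldsymbol\phi:\mathbb R\to\mathbb R^k$ satisfy $\hat{\boldsymbol\phi}\in C_c^\infty(-a,a)$. For every $\varepsilon>0$ there are a Schwartz function $\boldsymbol\lambda:\mathbb R\to\mathbb R^k$ with spectrum in $[-(b-nw),b-nw]$ and a real $g\in L^2(\mathbb R)$ with spectrum in $[-w,w]$ such that*

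$$
\int\|\boldsymbol\lambda(t)g(t)^n-\boldsymbol\phi(t)\|\,dt<\varepsilon .
$$

**Theorem 1** *Let $\mathbb T=\mathbb R$ and $0<v<w<\infty$. Suppose that each $\mathbf B_n$ has a spectral density $\mathbf F_n$ that is continuous and positive definite on a symmetric open set $\mathcal O_n$, possibly empty, and vanishes outside it. Suppose also that every component of $\mathcal O_n$ has length greater than $2nw$. Then there are processes $\mathbf V_n$ for which (3), with the pole (6), is a mixing and strictly isotropic field with covariance (1). The pole has mean speed $v$.*

**Theorem 2** *Let $\mathbb T=\mathbb Z$. Suppose that each nonzero $\mathbf B_n$ has a spectral density that is continuous and positive definite on $\mathbb R/2\pi\mathbb Z$. Then (1) is the covariance of a mixing and strictly isotropic field (3) whose poles $\mathbf U(t)$, $t\in\mathbb Z$, are independent and uniformly distributed.*

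In each theorem, the same pole process serves every covariance that satisfies the hypotheses. The amplitudes depend on the path of $\mathbf W$. In general they cannot be independent of the pole, as they are in (2).

**Example 1** Let $\mathbb T=\mathbb R$, $m=1$ and $C(\vartheta;t)=c(\vartheta)r(t)$, where $c$ is not a polynomial in $\cos\vartheta$ and $r$ is a correlation function differentiable at 0. Suppose that in (3) the stationary process $(V_n)$ is independent of the stationary process $\mathbf U$. By (5) and the Cauchy–Schwarz inequality, for infinitely many $n$,

$$
r(t)\le\mathrm E|P_n(\mathbf U(t)'\mathbf U(0))|/P_n(1).
$$

Letting $n\to\infty$ gives $\Pr\{\mathbf U(t)\ne\pm\mathbf U(0)\}\le1-r(t)=o(t)$. The left side is subadditive in $t$, so it vanishes. Thus the axis cannot move.

## 3 Spectral Restrictions

The restrictions come from the fact that a band-limited function has few zeros. For an entire function $\mathbf X:\mathbb C\to\mathbb C^h$ with $\mathbf X(0)\ne\mathbf 0$, let $\mu=(2\pi)^{-1}\Delta\log\|\mathbf X\|$ be its Riesz measure. For $h=1$, it counts zeros with multiplicity. Jensen's formula [19] reads

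$$
J_R(\mathbf X):=\frac1{2\pi}\int_0^{2\pi}\log\frac{\|\mathbf X(Re^{i\theta})\|}{\|\mathbf X(0)\|}\,d\theta=\int\log^+\frac R{|z|}\,d\mu(z)\ \ge0. \tag{7}
$$

The next lemma is a stationary form of classical facts. Its first assertion goes back to Belyaev [3].

**Lemma 2** *Let $\{\mathbf X(t),t\in\mathbb R\}$ be a centered, strictly stationary, mean square continuous process in $\mathbb C^h$ with spectral measure carried by $[-\Omega,\Omega]$, $\Omega<\infty$. It has a version with entire paths satisfying*

$$
\|\mathbf X(z)\|\le K(1+|z|)^Ne^{\Omega|\operatorname{Im}z|},
$$

*where $K$ and $N$ may depend on the path. If almost no path vanishes identically, then*

$$
\mathrm E\,\mu\{0\le\operatorname{Re}z<1\}\le\frac\Omega\pi,\qquad\mathrm E\,J_R(\mathbf X)\le\frac{2\Omega R}\pi\quad(R>0). \tag{8}
$$

The following two theorems assume neither spectral densities nor strict isotropy.

**Theorem 3** *Let $\mathbb T=\mathbb R$ and $v^*<\infty$. If an ergodic field with one pole has covariance (1), then its axis almost surely agrees, for almost every $t$, with a real analytic curve. The mean speed $\bar v$ of this curve is nonrandom, and*

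$$
0<\bar v<v^* .
$$

**Theorem 4** *No ergodic field with finitely many poles has covariance (1) in either of the following cases.*

(i) *$\mathbb T=\mathbb R$ and $v^*=0$.*

(ii) *$\mathbb T=\mathbb Z$, and there is $\gamma>0$ such that, for infinitely many $n$, $\mathbf B_n$ is nonzero and its spectral measure vanishes on an arc of length $\gamma$.*

Apply Theorem 1 with $v<w<v^*$, and combine it with Theorems 3 and 4. This gives the main result.

**Corollary 1** *Let $\mathbb T=\mathbb R$. Suppose that each nonzero $\mathbf B_n$ has a spectral density that is continuous and positive definite on $(-\Omega_n,\Omega_n)$. The following are equivalent:*

(i) *$v^*>0$;*

(ii) *(1) is the covariance of a mixing and strictly isotropic field with one pole;*

(iii) *(1) is the covariance of an ergodic field with finitely many poles.*

*If $0<v^*<\infty$, the mean speeds of the ergodic one-pole fields with covariance (1) form exactly the interval $(0,v^*)$.*

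**Example 2** Let $m=1$, $0<\kappa<1$, $\Omega>0$ and $b(t)=\kappa\sin(\Omega t)/(\Omega t)$. Removing the constant term from the model of [16, Example 4] gives

$$
C(\vartheta;t)=\bigl(1-2b(t)\cos\vartheta+b(t)^2\bigr)^{-\frac{d-1}2}-1=\sum_{n=1}^\infty b(t)^nP_n(\cos\vartheta).
$$

The spectral density of $b^n$ is continuous and positive on $(-n\Omega,n\Omega)$ and is zero outside. Hence one pole suffices, and its possible mean speeds are the numbers in $(0,\Omega)$.

**Example 3** Take the separable model $c(\vartheta)r(t)$ of Example 1. For $r(t)=e^{-t^2}$ or $r(t)=(1+t^2)^{-1}$, it is the covariance of a mixing field with one pole, which may have any positive mean speed. For $r(t)=\sin t/t$, no ergodic field with finitely many poles has this covariance, although the Gaussian field with this covariance is mixing.

## 4 Concluding Remarks

The obstruction in Corollary 1 arises because all degrees share their poles, as they do in (2). Under the hypotheses of that corollary, one may apply Theorem 1 to each term of (1) separately and add independent fields. The result is a mixing field with one pole *per degree*, even when $v^*=0$.

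Theorems 1 and 2 are existence results. Their amplitudes are large during rare periods in which the axis is nearly at rest, and we control only their second moments. We make no claim of efficiency for simulation.

Some spectra are covered by neither the positive nor the negative results. One example is a discrete-time density with an isolated zero. In view of [6], one may ask whether the depth of the zero decides the answer.

## 5 Proofs

### 5.1 Proof of Lemma 1

For $n=0$, take $\boldsymbol\lambda=\boldsymbol\phi$. Let $n\ge1$, and rescale time so that $a=\pi$. Fix an odd integer $M=2\ell+1\ge3$ so large that

$$
r:=\lfloor Mw/\pi\rfloor\ge1,\qquad\eta:=b-\pi-n\pi/M>0 .
$$

Since $nw<\pi$, we have $nr<M$. By dilation, choose a real Schwartz function $\chi$ with spectrum in $[-\eta,\eta]$ and $\|\chi\boldsymbol\phi-\boldsymbol\phi\|_{L^1}<\varepsilon/3$. The sampling sums

$$
\boldsymbol\phi_N(t)=\sum_{|j|\le N}\boldsymbol\phi(j)\frac{\sin\pi(t-j)}{\pi(t-j)}
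$$

converge uniformly to $\boldsymbol\phi$. Fix $N$ with $\|\chi(\boldsymbol\phi_N-\boldsymbol\phi)\|_{L^1}<\varepsilon/3$.

For an integer $K\ge N$, the product formula for the sine gives

$$
\boldsymbol\phi_N(t)=\mathbf p_K(t)\prod_{j>MK+\ell}\Bigl(1-\frac{t^2}{j^2}\Bigr),
$$

where $\mathbf p_K$ is a vector of real polynomials. We move each group of $M$ consecutive zeros of this product to its center. Put

$$
g_K(t)=\prod_{k>K}\Bigl(1-\frac{t^2}{M^2k^2}\Bigr),\qquad\rho(y)=\prod_{j=1}^\ell\Bigl(1-\frac{j^2}{y^2}\Bigr).
$$

The entire function $g_K$ is $\sin(\pi t/M)$ divided by a polynomial of degree $2K+1$. So it lies in $L^2$ and has spectrum in $[-\pi/M,\pi/M]$. Since $\prod_{|j|\le\ell}(y+j)=y^M\rho(y)$, for noninteger $t$ we have

$$
\mathbf p_K(t)g_K(t)^M=\boldsymbol\phi_N(t)\prod_{|k|>K}\frac{\rho(Mk)}{\rho(Mk-t)}. \tag{9}
$$

For $|y|\ge M/2$, we have $0\le-\log\rho(y)\le C/y^2$. Hence (9) tends to $\boldsymbol\phi_N(t)$ as $K\to\infty$. Moreover, the product of the factors with $|Mk-t|\ge M/2$ is bounded uniformly in $K$ and $t$.

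At most one factor has $|Mk-t|<M/2$. If it occurs, then $|t|\ge N+1$, so $\|\boldsymbol\phi_N(t)\|\le C|\sin\pi t|$. The quotient $\sin(\pi y)/\rho(y)$ is bounded on $|y|\le M/2$, because the zeros of $\rho$ are simple and are integers. Thus (9) is bounded uniformly in $K$ and $t$. By dominated convergence, $\|\chi(\mathbf p_Kg_K^M-\boldsymbol\phi_N)\|_{L^1}<\varepsilon/3$ for large $K$.

Take $g=g_K^r$ and $\boldsymbol\lambda=\chi\,\mathbf p_K\,g_K^{M-nr}$. Their bandwidths are at most $r\pi/M\le w$ and

$$
\eta+\pi-nr\pi/M\le\eta+\pi-nw+n\pi/M=b-nw,
$$

respectively. ∎

### 5.2 Proof of Theorems 1 and 2

For $\mathbb T=\mathbb Z$, let $\mathbf F_n$ denote the spectral density, and let $\mathcal O_n$ be the whole circle when $\mathbf B_n$ is nonzero.

*Step 1. The pole.* Let $\mathbb T=\mathbb R$. The paths of $\mathbf W$ are smooth, and $\mathbf W(t)$ has a bounded density in $\mathbb R^{d+1}$. So $\mathbf W$ almost surely never vanishes. The derivative $\dot{\mathbf W}(0)$ is independent of $\mathbf W(0)$ and has covariance $v^2\mathbf I$. Only its component orthogonal to $\mathbf W(0)$ contributes to $\dot{\mathbf U}(0)$. With $\chi_k$ denoting a chi variable with $k$ degrees of freedom,

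$$
\mathrm E\|\dot{\mathbf U}(0)\|=v\,\mathrm E(\chi_d)\,\mathrm E(\chi_{d+1}^{-1})=v .
$$

The covariance of $\mathbf W$ tends to zero, so $\mathbf W$ is mixing [8]. Hence the mean speed is $v$.

For either $\mathbb T$, regard $\mathbf W$ as a Gaussian element of the separable Banach space of continuous functions that are $o(|t|)$ at infinity, with norm

$$
\|\mathbf f\|_*=\sup_t\frac{\|\mathbf f(t)\|}{1+|t|}.
$$

Call a real $g\in L^2(\mathbb T)$ *admissible* if $\mathbb T=\mathbb Z$, or if $\mathbb T=\mathbb R$ and $g$ has spectrum in $[-w,w]$. Such a $g$ is bounded. For $\mathbf u\in\mathbb S^d$, the function $g\mathbf u$ belongs to the Cameron–Martin space of $\mathbf W$, and hence to the support of its law [5]. So, for every $\delta\in(0,1)$, the set

$$
A=\{\mathbf f:\ \|\mathbf f-g\mathbf u\|_*<\delta\text{ for some }\mathbf u\in\mathbb S^d\}
$$

satisfies $p:=\Pr\{\mathbf W\in A\}>0$. It is invariant under orthogonal transformations.

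*Step 2. Building blocks.* Fix $n$, such a set $A$, and a continuous, rapidly decreasing $\boldsymbol\lambda:\mathbb T\to\mathbb R^m$. Let $\xi$ be a scalar Gaussian white noise on $\mathbb T$, independent of $\mathbf W$. Define

$$
\mathbf V(t)=\frac{\alpha_n}{\sqrt p}\,\|\mathbf W(t)\|^n\int\boldsymbol\lambda(t-s)\,1_A(\mathbf W(s+\cdot))\,\xi(ds), \tag{10}
$$

as a Wiener integral given $\mathbf W$. Put $\boldsymbol\Phi(t)=\boldsymbol\lambda(t)\mathbf Y_n(\mathbf W(t))'$. On $\{\mathbf W\in A\}$, this matrix is dominated by a nonrandom, rapidly decreasing function.

By (5) and the stationarity of $\mathbf W$, the centered field $\mathbf V(t)P_n(\mathbf x'\mathbf U(t))$ has covariance

$$
\alpha_n^2P_n(1)^2\,\mathrm E\Bigl[\int\boldsymbol\Phi(t_1-s)\mathbf Y_n(\mathbf x_1)\mathbf Y_n(\mathbf x_2)'\boldsymbol\Phi(t_2-s)'\,ds\ \Big|\ \mathbf W\in A\Bigr].
$$

This expression is unchanged when the same orthogonal transformation is applied to $\mathbf x_1$ and $\mathbf x_2$. By Schur's lemma and (5), averaging over such transformations replaces $\mathbf Y_n(\mathbf x_1)\mathbf Y_n(\mathbf x_2)'$ by $P_n(\mathbf x_1'\mathbf x_2)\mathbf I/(h(n)P_n(1))$. The covariance therefore equals $\mathbf B(t_1-t_2)P_n(\mathbf x_1'\mathbf x_2)$. By Parseval's identity, $\mathbf B$ has the continuous spectral density

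$$
\mathbf G(\omega)=\frac1{2\pi}\mathrm E\bigl[\hat{\boldsymbol\Phi}(\omega)\hat{\boldsymbol\Phi}(\omega)^*\mid\mathbf W\in A\bigr]. \tag{11}
$$

Since $\mathbf Y_n$ is a homogeneous polynomial, on $\{\mathbf W\in A\}$ there is $\mathbf u\in\mathbb S^d$ with

$$
\|\boldsymbol\Phi(t)-\boldsymbol\lambda(t)g(t)^n\mathbf Y_n(\mathbf u)'\|\le C\delta(1+|t|)^n\|\boldsymbol\lambda(t)\|,\qquad t\in\mathbb T,
$$

where $C$ is nonrandom and independent of $\delta$. As $\|\mathbf Y_n(\mathbf u)\|=1$, it follows that

$$
\mathbf G\longrightarrow\frac1{2\pi}\,\widehat{\boldsymbol\lambda g^n}\,\bigl(\widehat{\boldsymbol\lambda g^n}\bigr)^*\quad\text{uniformly as }\delta\to0. \tag{12}
$$

For $\mathbb T=\mathbb R$, the function $\mathbf Y_n(\mathbf W(\cdot))$ has spectrum in $[-nw,nw]$, by Lemma 2 and the Paley–Wiener–Schwartz theorem. So $\mathbf G$ vanishes at distance greater than $nw$ from the spectrum of $\boldsymbol\lambda$.

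*Step 3. Approximation.* Let $\mathcal K_n$ be the set of finite sums of densities (11). Let $\mathbf D$ be a continuous spectral density with compact support in $\mathcal O_n$. We claim that there is a compact $\Lambda\subset\mathcal O_n$ such that $\mathbf D$ is a uniform limit of members of $\mathcal K_n$ vanishing outside $\Lambda$.

First let $\mathbb T=\mathbb Z$. The columns of the Fejér means of $(2\pi\mathbf D)^{1/2}$ are Fourier transforms of real, finitely supported sequences $\boldsymbol\phi$. Thus $\mathbf D$ is a uniform limit of sums of $m$ terms $\hat{\boldsymbol\phi}\hat{\boldsymbol\phi}^*/(2\pi)$. Apply (12) with $\boldsymbol\lambda=\boldsymbol\phi$ and with $g$ the indicator of the support of $\boldsymbol\phi$.

Now let $\mathbb T=\mathbb R$. Only finitely many components of $\mathcal O_n$ meet the support of $\mathbf D$, and we treat each together with its reflection. We may therefore assume that the support lies in $I\cup(-I)$, where

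$$
I=(c-a,c+a),\qquad nw<a<b,\qquad[c-b,c+b]\subset\mathcal O_n,
$$

and either $c=0$ or $I\cap(-I)=\emptyset$. Mollify $(2\pi\mathbf D)^{1/2}$ by an even kernel. This again reduces the claim to terms $\hat{\boldsymbol\phi}\hat{\boldsymbol\phi}^*/(2\pi)$, now with

$$
\boldsymbol\phi(t)=\boldsymbol\phi_1(t)\cos ct+\boldsymbol\phi_2(t)\sin ct,
$$

where $\boldsymbol\phi_1,\boldsymbol\phi_2$ are real and have Fourier transforms in $C_c^\infty(-a,a)$.

Apply Lemma 1 to $(\boldsymbol\phi_1,\boldsymbol\phi_2)$, obtaining $(\boldsymbol\lambda_1,\boldsymbol\lambda_2)$ and an admissible $g$. Put $\boldsymbol\lambda(t)=\boldsymbol\lambda_1(t)\cos ct+\boldsymbol\lambda_2(t)\sin ct$. Then $\widehat{\boldsymbol\lambda g^n}$ is uniformly as close to $\hat{\boldsymbol\phi}$ as we wish. Step 2 now proves the claim, with $\Lambda=[c-b,c+b]\cup[-c-b,-c+b]$.

*Step 4. Exact representation.* Let $\mathbf R$ be an integrable spectral density that is continuous and positive definite on $\mathcal O_n\ne\emptyset$ and zero elsewhere. Choose an even continuous function $\psi$ with compact support in $\mathcal O_n$ such that

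$$
0\le\psi\le1,\qquad\int\psi\operatorname{tr}\mathbf R\ge\frac34\int\operatorname{tr}\mathbf R .
$$

Apply Step 3 to $\mathbf D=\psi\mathbf R/2$. On $\Lambda$, the least eigenvalue of $\mathbf R$ is bounded away from zero. So there is $\mathbf G\in\mathcal K_n$, vanishing outside $\Lambda$, such that $\mathbf R-\mathbf G$ is still positive definite on $\mathcal O_n$ and

$$
\int\operatorname{tr}(\mathbf R-\mathbf G)\le\frac23\int\operatorname{tr}\mathbf R .
$$

Start from $\mathbf R=\mathbf F_n$ and repeat with each remainder. We obtain $\mathbf F_n=\sum_j\mathbf G_{nj}$ in $L^1$, with each $\mathbf G_{nj}$ of the form (11).

Construct the corresponding processes $\mathbf V_{nj}$ by (10), using the same $\mathbf W$ and independent noises $\xi_{nj}$. Put $\mathbf V_n=\sum_j\mathbf V_{nj}$, and put $\mathbf V_n=\mathbf 0$ if $\mathcal O_n$ is empty. Distinct blocks are uncorrelated given $\mathbf W$, and $\mathrm E\|\mathbf V_{nj}(t)\|^2=\alpha_n^2\int\operatorname{tr}\mathbf G_{nj}$. Hence these series and (3) converge in mean square, and (3) has covariance (1).

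An orthogonal transformation of $\mathbf W$ preserves its law and leaves every $\mathbf V_n$ unchanged. This gives strict isotropy. Finally, the construction commutes with time shifts. The field is thus a factor of the product of the mixing systems $\mathbf W$ and $\xi_{nj}$, so it is strictly stationary and mixing. ∎

### 5.3 Proof of Lemma 2

A measurable version satisfies $\int\|\mathbf X(t)\|^2(1+t^2)^{-1}dt<\infty$ almost surely, so its paths are tempered distributions. Its integral against a Schwartz function with spectrum outside $[-\Omega,\Omega]$ has variance zero. Using a countable dense family of such functions, we see that almost every path has spectrum in $[-\Omega,\Omega]$.

The Paley–Wiener–Schwartz theorem gives the entire extension and its bound. This extension is $\mathbf X*\psi$, for any Schwartz function $\psi$ with $\hat\psi=1$ near $[-\Omega,\Omega]$. So it is a stationary version of $\mathbf X$.

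Suppose that almost no path vanishes identically. Zeros are then isolated, and stationarity gives $\mathbf X(0)\ne\mathbf 0$ almost surely. The growth bound yields

$$
J_R(\mathbf X)\le2\Omega R/\pi+O(\log R),\qquad R\to\infty .
$$

For $y>0$, the ergodic theorem shows that $\mu([-r,r]\times[-y,y])/(2r)$ converges almost surely, as $r\to\infty$, to a variable $\nu_y\in[0,\infty]$ with mean $\mathrm E\mu([0,1)\times[-y,y])$. Since $J_R=\int_0^R\mu\{|z|\le r\}\,dr/r$, we have $\liminf J_R/R\ge2\nu_y$. Hence $\nu_y\le\Omega/\pi$.

Letting $y\to\infty$ proves the first bound in (8). By (7) and stationarity,

$$
\mathrm EJ_R\le\frac\Omega\pi\int_{-R}^R\log\frac R{|s|}\,ds=\frac{2\Omega R}\pi .\qquad∎
$$

### 5.4 Proof of Theorem 3

We begin with observations that also apply in Section 5.5. By the Jankov–von Neumann selection theorem [13], the finite set $S(t)$ can be chosen as a fixed measurable function of $\mathbf Z(\cdot;t)$. It is then stationary and ergodic jointly with the field.

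For each nonzero $\mathbf B_n$, choose $j$ with $(\mathbf B_n(0))_{jj}>0$, and put

$$
\mathbf X_n(t)=\int Z_j(\mathbf x;t)\mathbf Y_n(\mathbf x)\,d\sigma(\mathbf x).
$$

By (1) and (5),

$$
\mathrm E\,\mathbf X_n(t)\mathbf X_n(0)'=\frac{P_n(1)}{h(n)^2}(\mathbf B_n(t))_{jj}\,\mathbf I,\qquad\mathbf X_n(t)\in\operatorname{span}\{\mathbf Y_n(\mathbf u):\mathbf u\in S(t)\}. \tag{13}
$$

Now assume one pole. Take any $n\ge1$ with $\mathbf B_n\not\equiv\mathbf 0$ and $\Omega_n<\infty$. The entire version of $\mathbf X_n$ is almost surely not identically zero, by ergodicity. So $\mathbf X_n(t)$ is a nonzero multiple of $\mathbf Y_n(\mathbf U(t))$ for almost every $t$. By (5), this determines the axis.

*Continuation of the pole.* Fix a path. Choose orthonormal coordinates in which $U_1(t)U_3(t)\ne0$ for almost every $t$; almost every choice works. The polynomials

$$
(y_1\pm iy_2)^n,\qquad(y_1\pm iy_2)^{n-1}y_k\quad(k\ge3)
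$$

are harmonic. Hence each $U_k/(U_1\pm iU_2)$, $k\ge3$, agrees almost everywhere with a quotient of linear functionals of $\mathbf X_n$. It follows that every $U_l/U_3$ agrees almost everywhere with a meromorphic function on $\mathbb C$ that is real on $\mathbb R$.

Clearing denominators by a Weierstrass product gives an entire map $\boldsymbol\Gamma:\mathbb C\to\mathbb C^{d+1}\setminus\{\mathbf 0\}$, real on $\mathbb R$, with $\mathbf U=\pm\boldsymbol\Gamma/\|\boldsymbol\Gamma\|$ almost everywhere. This is the required analytic curve. By ergodicity, its mean speed $\bar v$ is its expected length over $[0,1]$.

The map $\boldsymbol\Gamma$ is determined by the axis up to a zero-free factor, so it may be taken independent of $n$. The vector $\mathbf Y_n(\mathbf y)$ does not vanish for complex $\mathbf y\ne\mathbf 0$, because all $(y_k\pm iy_l)^n$, $k\ne l$, are harmonic. The entire functions $\mathbf X_n$ and $\mathbf Y_n(\boldsymbol\Gamma)$ are parallel on $\mathbb R$, and hence on $\mathbb C$. Therefore

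$$
\mathbf X_n(z)=c_n(z)\mathbf Y_n(\boldsymbol\Gamma(z)),\qquad c_n\text{ entire}.
$$

*Counting zeros.* For orthonormal $\mathbf a,\mathbf b$, put $\mathbf a_k=\mathbf b\cos(k\pi/n)-\mathbf a\sin(k\pi/n)$. The polynomial $\prod_{k=0}^{n-1}\mathbf a_k'\mathbf y$ is a nonzero multiple of $\operatorname{Im}\{((\mathbf a+i\mathbf b)'\mathbf y)^n\}$ for real $\mathbf y$. It is thus harmonic, and equals $\mathbf q'\mathbf Y_n(\mathbf y)$ for some $\mathbf q\ne\mathbf 0$. We get

$$
\mathbf q'\mathbf X_n(z)=c_n(z)\prod_{k=0}^{n-1}\mathbf a_k'\boldsymbol\Gamma(z). \tag{14}
$$

The span of $\boldsymbol\Gamma(\mathbb R)$ is shift invariant, and hence nonrandom. If it were orthogonal to a unit vector $\mathbf b$, then (14) would vanish identically for a nonrandom $\mathbf q$, contrary to (13). So the span is $\mathbb R^{d+1}$. In particular, $\bar v>0$.

Take $(\mathbf a,\mathbf b)$ uniformly distributed and independent of the field. Each $\mathbf a_k$ is then uniform on $\mathbb S^d$. Let $\nu_0$ and $\nu_1$ be the expected numbers of real and of nonreal zeros of $\mathbf b'\boldsymbol\Gamma$ in $\{0\le\operatorname{Re}z<1\}$. Lemma 2, applied to (14), gives $n(\nu_0+\nu_1)\le\Omega_n/\pi$.

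Crofton's formula says that a spherical curve of length $L$ meets a uniform hyperplane through the origin $L/\pi$ times on average; see [11] for its use in counting zeros. Hence $\nu_0\ge\bar v/\pi$. Since $\nu_1$ does not depend on $n$,

$$
\bar v+\pi\nu_1\le v^* .
$$

It remains to show that $\nu_1>0$. As $d+1\ge3$, some real unit vector $\mathbf b_0$ is orthogonal to both the real and the imaginary part of $\boldsymbol\Gamma(\frac12+i)$. The function $\mathbf b_0'\boldsymbol\Gamma$ vanishes at $\frac12+i$, but not identically. By Hurwitz's theorem, $\mathbf b'\boldsymbol\Gamma$ has a nearby zero for all $\mathbf b$ close to $\mathbf b_0$. Thus $\nu_1>0$. ∎

### 5.5 Proof of Theorem 4

Suppose that such a field exists. Regard axes as points of the compact real projective space. Fix $\delta\in(0,1)$ and put

$$
S_0=\{\mathbf u:\Pr\{\mathbf u\in S(0)\}\ge\delta\},\qquad S_1(t)=S(t)\setminus S_0 .
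$$

The set $S_0$ is finite, since otherwise $S(0)$ would be infinite with probability at least $\delta$.

Every axis belongs to $S_1(0)$ with probability less than $\delta$. Since $S_1(0)$ is finite, every axis also has a neighborhood that meets $S_1(0)$ with probability less than $\delta$. Choose a finite cover $\{\mathcal N_k\}$ by such neighborhoods. By the ergodic theorem, each set

$$
T_k=\{t\in\mathbb T:\ S_1(t)\cap\mathcal N_k=\emptyset\} \tag{15}
$$

almost surely has density greater than $1-\delta$.

Let $\boldsymbol\Pi_n$ be the orthogonal projection onto the orthogonal complement of $\{\mathbf Y_n(\mathbf u):\mathbf u\in S_0\}$. For large $n$ it is nonzero. By (13) and ergodicity, $\boldsymbol\Pi_n\mathbf X_n$ is then almost surely not identically zero.

We also use a consequence of (5): for any fixed finite set of distinct axes, the Gram matrix of the vectors $\mathbf Y_n(\mathbf u)$ tends to the identity as $n\to\infty$.

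**(i)** If $\Omega_n=0$ for a nonzero $\mathbf B_n$, then $\mathbf X_n$ is constant in time. By ergodicity it equals its mean $\mathbf 0$, contrary to (13). So we may let $n\to\infty$ along a sequence with $\mathbf B_n\not\equiv\mathbf 0$ and $\Omega_n/n\to0$.

Take $\delta=1/2$, and let $\tilde{\mathbf X}_n$ be the entire version of $\boldsymbol\Pi_n\mathbf X_n$. By (8) and Fatou's lemma, almost surely $\liminf_nJ_R(\tilde{\mathbf X}_n)/n=0$ for every positive integer $R$. Fix a typical path, and an integer $R$ such that each $T_k\cap[-R/2,R/2]$ has positive measure. Pass to a subsequence with

$$
J_R(\tilde{\mathbf X}_n)=o(n). \tag{16}
$$

For $t=0$ and for almost every $t$,

$$
\tilde{\mathbf X}_n(t)=\sum_{\mathbf u\in S(t)\cup S_0}c_{n\mathbf u}(t)\mathbf Y_n(\mathbf u).
$$

The convergence of the Gram matrices gives $|c_{n\mathbf u}(t)|\le2\|\tilde{\mathbf X}_n(t)\|$ for $n$ large, depending on $t$. For $\mathbf u\in S_0$ it gives $c_{n\mathbf u}(0)=o(\|\tilde{\mathbf X}_n(0)\|)$, because $\mathbf Y_n(\mathbf u)'\tilde{\mathbf X}_n=0$. Along a further subsequence there are therefore $\mathbf u_*\in S_1(0)$ and $\kappa>0$ with

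$$
|c_{n\mathbf u_*}(0)|\ge\kappa\|\tilde{\mathbf X}_n(0)\|>0 .
$$

Choose a unit vector $\mathbf b\perp\mathbf u_*$ such that the plane spanned by $\mathbf u_*$ and $\mathbf b$ contains no axis of $S(t)\cup S_0$ other than $\pm\mathbf u_*$, for $t=0$ and for almost every $t$. Since $d\ge2$, almost every $\mathbf b$ works, by Fubini's theorem. Write

$$
((\mathbf u_*+i\mathbf b)'\mathbf y)^n=\mathbf q_n'\mathbf Y_n(\mathbf y).
$$

On the sphere, this harmonic has modulus at most 1, so $\|\mathbf q_n\|^2\le h(n)$. It equals 1 at $\mathbf u_*$, and decays exponentially in $n$ at each point off the plane.

Put $f_n=h(n)^{-1/2}\mathbf q_n'\tilde{\mathbf X}_n$ and

$$
r_n(z)=\frac1n\log\frac{|f_n(z)|}{\|\tilde{\mathbf X}_n(z)\|}\le0 .
$$

Since $h(n)$ grows polynomially, $r_n(0)\to0$. On the other hand, $\limsup_nr_n(t)<0$ for almost every $t$ with $\mathbf u_*\notin S(t)$. By (15), such $t$ form a set of positive measure in $[-R/2,R/2]$.

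Let $H_n$ be the Poisson integral of $\log\|\tilde{\mathbf X}_n\|$ in the disc $|z|<R$. Then $s_n=(\log|f_n|-H_n)/n$ is subharmonic and satisfies $s_n\le r_n\le0$. By (16),

$$
s_n(0)=r_n(0)-J_R(\tilde{\mathbf X}_n)/n\to0 .
$$

Every subharmonic function $s\le0$ in this disc satisfies

$$
\int_{-R/2}^{R/2}|s(t)|\,dt\le CR\,|s(0)|, \tag{17}
$$

with an absolute constant $C$. Indeed, by the Riesz decomposition it suffices to check positive harmonic functions and Green functions. Harnack's inequality handles the former, and also Green functions with singularity in $|z|\ge3R/4$. For the remaining Green functions, the integral is $O(R)$ and the value at 0 is at least $\log(4/3)$.

By (17), $\int_{-R/2}^{R/2}|s_n|\to0$. This contradicts Fatou's lemma, since $\liminf_n|s_n|>0$ on a set of positive measure.

**(ii)** We may assume $\gamma<2\pi$. Put $\Omega=\pi-\gamma/2$, and take $\delta$ so small that

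$$
\delta(1+\log(1/\delta))<1-\Omega/\pi. \tag{18}
$$

Let $n\to\infty$ through the degrees in the hypothesis. Choose $\omega_n$ such that $e^{-i\omega_nj}\mathbf X_n(j)$ has spectral measure carried by $[-\Omega,\Omega]$. Let $\hat\psi\in C_c^\infty(-\pi,\pi)$ equal 1 on $[-\Omega,\Omega]$. Take $\varphi$ uniform on $[0,2\pi]$ and $\tau$ uniform on $[0,1]$, independent of each other and of the field. Define

$$
\tilde{\mathbf X}_n(t)=e^{i\varphi}\sum_{j\in\mathbb Z}e^{-i\omega_nj}\,\boldsymbol\Pi_n\mathbf X_n(j)\,\psi(t+\tau-j),\qquad t\in\mathbb R .
$$

This process is strictly stationary. Poisson summation gives $\sum_je^{i\omega j}\psi(t-j)=e^{i\omega t}$ for $|\omega|\le\Omega$. So Lemma 2 applies with bandwidth $\Omega$, and $\tilde{\mathbf X}_n(j-\tau)$ is a unimodular multiple of $\boldsymbol\Pi_n\mathbf X_n(j)$.

Fix $R$ and a typical path. Put

$$
\Sigma=\bigcup_{|j-\tau|<R}S_1(j),\qquad D_R=\min_k\sum_{j\in T_k}\log^+\frac R{|j-\tau|}.
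$$

The Gram matrix of $\{\boldsymbol\Pi_n\mathbf Y_n(\mathbf u):\mathbf u\in\Sigma\}$ tends to the identity. For large $n$, complete these vectors to a basis by an orthonormal basis of their orthogonal complement. The coordinates $c_l(z)$ of $\tilde{\mathbf X}_n(z)$ in this basis are entire, and for large $n$,

$$
\tfrac12\|\tilde{\mathbf X}_n(z)\|^2\le\sum_l|c_l(z)|^2\le2\|\tilde{\mathbf X}_n(z)\|^2 .
$$

By (13), the coordinate belonging to an axis in $\mathcal N_k$ vanishes at $j-\tau$ whenever $j\in T_k$ and $|j-\tau|<R$. The coordinates in the orthogonal complement vanish at all points $j-\tau$ of this disc. Write $\langle\cdot\rangle$ for the mean over $|z|=R$. Jensen's formula and the concavity of the logarithm give

$$
|c_l(0)|^2\le e^{-2D_R}e^{2\langle\log|c_l|\rangle}\le e^{-2D_R}\,e^{2\langle\log\|\tilde{\mathbf X}_n\|\rangle}\Bigl\langle\frac{|c_l|^2}{\|\tilde{\mathbf X}_n\|^2}\Bigr\rangle .
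$$

Summing over $l$, we obtain $J_R(\tilde{\mathbf X}_n)\ge D_R-\log2$ for all large $n$. Fatou's lemma and (8) now yield

$$
\mathrm ED_R\le2\Omega R/\pi+\log2. \tag{19}
$$

As $R\to\infty$, the sum of $\log^+(R/|j-\tau|)$ over all integers is $2R+o(R)$. By (15), each $T_k$ eventually omits at most $2\delta R$ of the nonzero terms. Their total is largest when they are the terms nearest to $\tau$, so it is at most $2R\int_0^\delta\log(1/s)\,ds+o(R)$. By (18), almost surely

$$
\liminf_{R\to\infty}\frac{D_R}R\ge2-2\delta(1+\log(1/\delta))>\frac{2\Omega}\pi .
$$

By Fatou's lemma, this contradicts (19). ∎
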